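# EXACT DEMOCRACY OF GAUSSIAN MEASUREMENTS ON COMPRESSIBLE SIGNALS, AND THE ℓ₁ ERASURE THRESHOLD AT SUBLINEAR SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adversary inspects an $M\times N$ Gaussian matrix and deletes up to $D$ rows. We work in the limit $N/K\to\infty$, $K\log(N/K)/M\to h\in(0,\infty)$, $D/M\to\beta<1$, where $K$ is the sparsity. We extend the democracy theorem from $K$-sparse vectors to all vectors, with optimal constants in the lower bound. This yields, for every $\beta<1$, the exact first-order number of measurements at which $\ell_1$ minimization recovers every $K$-sparse signal after every deletion. It also yields the exact exponent of the failure probability.

## 1 BACKGROUND

### 1.1 Field

This paper concerns compressive sensing when measurements are lost in a way that may depend on both the signal and the matrix, as happens when a quantizer saturates.

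### 1.2 Brief Description of the Related Art

#### 1.2.1 Democracy

Let $\Phi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries. Write $\Phi^\Gamma$ for its submatrix with rows in $\Gamma$, and call $\Gamma$ *admissible* if $|\Gamma|\ge M-D$.

**Definition 1.** $\Phi$ is $(M-D,K,\delta)$-democratic if
$$(1-\delta)\|x\|_2^2\le\|\Phi^\Gamma x\|_2^2\le(1+\delta)\|x\|_2^2$$
for all admissible $\Gamma$ and all $K$-sparse $x$.

Our starting point is Theorem 2 of R. Baraniuk, J. Laska, P. Boufounos and M. Davenport, U.S. Patent 8,456,345, 2013.

**Theorem 1 (Baraniuk, Laska, Boufounos, Davenport).** Let $K<M-D$, $\delta\in(0,1)$ and $M=C_1(K+D)\log\frac{N+M}{K+D}$. The probability that $\Phi$ fails to be $(M-D,K,\delta/(1-\delta))$-democratic is below $3e^{-C_2M}$, where $C_2=(\delta/8)^2-\log(42e/\delta)/C_1$.

The purpose of that theorem is to justify the rejection program
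$$\hat x\in\operatorname*{argmin}_z\|z\|_1\quad\text{s.t.}\quad\|\Phi^\Gamma z-y\|_2\le\epsilon,\tag{1}$$
where $y$ holds the surviving measurements. The justification requires a restricted isometry constant below $\sqrt2-1$ at order $2K$.

#### 1.2.2 Later Bounds under Erasure

Deletion of half the rows is treated in V. Voroninski and Z. Xu, "A strong restricted isometry property, with an application to phaseless compressed sensing," *Appl. Comput. Harmon. Anal.*, 2016.

The closest work is B. Han and Z. Xu, "Robustness properties of dimensionality reduction with Gaussian random matrices," arXiv:1501.01695. It gives two-sided bounds on sparse vectors for every erasure fraction below one. It also shows that $\delta/\log(1/\delta)$ is the right order of the erasure fraction at small distortion $\delta$.

Stability bounds of the right order for clipped measurements appear in P. Abdalla, D. Freeman, J. Ramos and M. Taylor, "On sharp stable recovery from clipped and folded measurements," arXiv:2506.20054. These papers do not locate the threshold for (1).

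#### 1.2.3 Constants without Erasure

For $D=0$, union bounds on isometry constants are developed in J. Blanchard, C. Cartis and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?," *SIAM Rev.*, 2011. Lower bounds valid for all vectors, with an $\ell_1$ correction and non-sharp constants, are in G. Raskutti, M. Wainwright and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, 2010.

The counts $2eK\log(N/K)$ for recovering all sparse signals and $2K\log(N/K)$ for recovering one are due to D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

#### 1.2.4 Borrowed Techniques

The nested exponential moments in Section 5.2 come from the analysis of Derrida's generalized random energy model, and we combine them with Herbst's argument. Truncating a second moment under a planted law, as in Lemma 2, is an established device; see E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, "A second moment proof of the spread lemma," 2022. Lemma 3 is a form of Gluskin's inradius estimate, known in compressive sensing as Wojtaszczyk's quotient property.

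## 2 SUMMARY

Put $L=\log(N/K)$. All results concern Gaussian matrices along sequences with
$$L\to\infty,\qquad KL/M\to h\in(0,\infty),\qquad D/M\to\beta\in[0,1).\tag{2}$$
The sparsity $K\ge1$ may be bounded or unbounded. For a standard normal variable $\xi$ and $r>0$, define
$$J(r)=\sup_{s,\tau\ge0}\Big\{-s(r^2+\beta\tau^2)-\log\mathbb E\,e^{-s\min(\xi^2,\tau^2)}\Big\}.\tag{3}$$
Let $\rho$ solve $J(\rho)=h$, and let $v_K$ be a best $K$-term approximation of $v$.

Theorem 2 shows that, with probability tending to one,
$$\|\Phi^\Gamma v\|_2\ge(\rho-o(1))\|v\|_2-(\sqrt{2h}+o(1))\frac{\|v-v_K\|_1}{\sqrt K}$$
for **every** $v\in\mathbb R^N$ and every admissible $\Gamma$. Theorem 3 shows that neither $\rho$ nor the ratio of the two constants can be improved.

On sparse vectors this inequality, with a companion upper bound, replaces the row count and the exponent of Theorem 1 by their exact values.

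Its validity for all vectors settles the behavior of (1). Uniform recovery has a sharp threshold at $M\sim C(\beta)K\log(N/K)$, where
$$C(\beta)=1/h_*,\qquad J(\sqrt{2h_*})=h_*.\tag{4}$$
Above the threshold, the failure probability is $\exp(-M[J(\sqrt{2h})-h]+o(M))$. The constant $C(\beta)$ is finite for every $\beta<1$, whereas the isometry requirement in Section 1.2.1 already fails at $\beta=0.1$ for every $h$.

We make no claim about linear sparsity or about optimality among non-Gaussian matrices.

## 3 BRIEF DESCRIPTION OF THE TABLE

Choose $\tau_0\in(0,\infty]$ with $\mathbb P(|\xi|>\tau_0)=\beta$, and set $\kappa=\mathbb E[\xi^2;|\xi|\le\tau_0]$. Table 1 lists thresholds for $M/(KL)$ to two significant figures. The values are evaluations of the formulas and are not used in the proofs.

**TABLE 1**

| Erasure fraction $\beta$ | 0 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| All signals, $C(\beta)$ | 5.4 | 8.6 | 15 | 49 |
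| One fixed signal, $2/\kappa$ | 2.0 | 3.6 | 7.2 | 28 |

## 4 DETAILED DESCRIPTION

From now on $\|\cdot\|$ is the Euclidean norm, $A=\sqrt M\,\Phi$, and $g$ is a standard Gaussian vector. Condition (2) implies $K=o(M)$ and $\log(N/M)\sim L$.

### 4.1 The Effect of the Worst Deletion

For $y\in\mathbb R^M$, let $f(y)$ be the Euclidean norm of the $M-D$ entries of smallest magnitude. Then
$$\min_{\Gamma\text{ admissible}}\|A^\Gamma v\|=f(Av).$$
The function $f$ is 1-Lipschitz and positively homogeneous. For upper bounds we use $J_+(b)=(b^2-1)/2-\log b$. By Cramér's theorem, $\mathbb P(\|g\|\ge b\sqrt M)=e^{-MJ_+(b)+o(M)}$ for $b>1$.

### 4.2 Recovery via Rejection

For a family $\mathcal S$ of $K$-element column sets and $\theta\ge0$, let $s_\theta(\mathcal S)$ be the minimum of $\|\Phi^\Gamma v\|$ over admissible $\Gamma$, sets $S\in\mathcal S$, and unit vectors $v$ with
$$\|v_{S^c}\|_1\le\theta\|v_S\|_1.$$
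We write $s_\theta$ when $\mathcal S$ consists of all $K$-sets.

**Definition 2.** $\Phi$ is *$\ell_1$-democratic* if, for every admissible $\Gamma$, each $K$-sparse $x$ is the unique solution of (1) with $y=\Phi^\Gamma x$ and $\epsilon=0$.

By the standard null space criterion, this holds if and only if $s_1>0$.

## 5 PROOF OF VALIDITY

Besides Gaussian concentration for Lipschitz functions and Prékopa's theorem that marginals of log-concave functions are log-concave, we use four classical facts.

- **(F1) Herbst.** If $G$ is $\sigma$-Lipschitz, the derivative of $m\mapsto m^{-1}\log\mathbb Ee^{-mG(g)}$ on $(0,\infty)$ is at most $\sigma^2/2$. This is the Gaussian logarithmic Sobolev inequality applied to $e^{-mG/2}$.
- **(F2) Operator norm.** An $M\times n$ standard Gaussian matrix has norm above $\sqrt M+\sqrt n+t$ with probability at most $e^{-t^2/2}$.
- **(F3) Nelson's hypercontractivity.** For $q\in[0,1]$, put $P_qu(y)=\mathbb Eu(\sqrt q\,y+\sqrt{1-q}\,g)$. For $\eta>0$, the Gaussian norms satisfy $\|P_qu\|_{L^{1+\eta}}\le\|u\|_{L^{1+q\eta}}$.
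- **(F4) Gordon.** For compact sets $X,Y$ of unit vectors and a standard Gaussian matrix $B$,
$$\mathbb E\min_{x\in X}\max_{y\in Y}\langle y,Bx\rangle\ge\mathbb E\max_{y\in Y}\langle g,y\rangle-\mathbb E\max_{x\in X}\langle g',x\rangle,$$
where $g,g'$ are standard Gaussian vectors of the appropriate dimensions.

### 5.1 Proof of the Rate for a Single Vector

**Lemma 1.** For every $r>0$,
$$\mathbb P(f(g)\le r\sqrt M)=e^{-MJ(r)+o(M)}.\tag{5}$$
The function $J$ is finite, continuous and convex. It decreases strictly from $+\infty$ to $0$ on $(0,\sqrt\kappa]$ and vanishes afterwards. For each $a\in(0,\sqrt\kappa)$ there is $\mu>0$ such that
$$\mathbb Ee^{-\mu\sqrt Mf(g)}\le e^{-M(\mu a+J(a))+o(M)}.\tag{6}$$

**Proof.** Let $j_M(r)=-M^{-1}\log\mathbb P(f(g)\le r\sqrt M)$. For every $\tau$,
$$f(y)^2\ge\sum_i\min(y_i^2,\tau^2)-D\tau^2.$$
Markov's inequality therefore gives $\liminf j_M(r)\ge J(r)$.

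For the reverse bound, let $\pi_s$ be the law whose density relative to the standard normal is proportional to $e^{-s\min(y^2,\tau^2)}$. Choose $\tau=\tau(s)$ so that $\pi_s(|y|>\tau)=\beta$. If $\beta=0$, take $\tau=\infty$ and read $\beta\tau^2$ as zero. If $\beta>0$, the choice is unique and continuous in $s$, because the odds
$$\frac{\mathbb P(|\xi|>\tau)}{\mathbb E[e^{s(\tau^2-\xi^2)};|\xi|\le\tau]}$$
are jointly continuous and decrease strictly in $\tau$ from $\infty$ to $0$.

Set $r(s)^2=\int_{|y|\le\tau}y^2\,d\pi_s$. This is continuous in $s$, equals $\kappa$ at $s=0$, and is at most $1/(1+2s)$. Hence $r(s)$ takes every value in $(0,\sqrt\kappa]$. The relative entropy of $\pi_s$ with respect to the standard normal is
$$d(s)=-s(r(s)^2+\beta\tau^2)-\log\mathbb Ee^{-s\min(\xi^2,\tau^2)}\le J(r(s)).$$
Under $\pi_s^{\otimes M}$, the law of large numbers gives $f(y)/\sqrt M\to r(s)$ in probability, and the log-likelihood ratio divided by $M$ tends to $d(s)$. A change of measure yields
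$$\limsup j_M(r)\le d(s)\le J(r(s))\qquad\text{whenever }r>r(s).$$

In particular $J$ is finite. It is convex in $r^2$ by (3), so it is continuous. Letting $r(s)\uparrow r$ proves (5) for $r\le\sqrt\kappa$. Taking $s=0$ proves (5), with $J(r)=0$, for $r>\sqrt\kappa$.

Since $d(s)>0$ for $s>0$, $J$ is positive below $\sqrt\kappa$. Substituting $s=1/r$ and $\tau^2=cr$ in (3) gives $\liminf_{r\downarrow0}J(r)\ge(1-\beta)c$ for every $c>0$. Thus $J(0+)=\infty$.

For convexity in $r$ itself, observe that the probability in (5) is $2^MM!$ times the Gaussian measure of
$$\{y:\ 0\le y_1\le\dots\le y_M,\ \|(y_1,\dots,y_{M-D})\|\le r\sqrt M\}.$$
These constraints are jointly convex in $(y,r)$. By Prékopa's theorem $j_M$ is convex, and so is its limit $J$. Strict decrease on $(0,\sqrt\kappa]$ follows.

Finally, let $-\mu<0$ be a subgradient of $J$ at $a$, so that $\mu r+J(r)\ge\mu a+J(a)$ for all $r>0$. Values of $f(g)/\sqrt M$ above $a+J(a)/\mu$ contribute at most $e^{-M(\mu a+J(a))}$ to the expectation in (6). Split the remaining range into intervals of length $\zeta$ and apply (5) at their right endpoints. Each interval contributes at most $e^{-M(\mu a+J(a)-\mu\zeta)+o(M)}$. Letting $\zeta\downarrow0$ proves (6). ∎

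### 5.2 Proof that Democracy Extends to All Vectors

A union bound over supports overcharges the small coordinates of a vector. The next proposition charges the support $S$ at the exact large deviation rate and charges the other coordinates only through their $\ell_1$ norm.

**Proposition 1.** Let $F:\mathbb R^M\to\mathbb R$ be 1-Lipschitz and positively homogeneous. Suppose that, for constants $\mu>0$, $a\in\mathbb R$ and $I\ge0$,
$$\mathbb Ee^{-\mu\sqrt MF(g)}\le e^{-M(\mu a+I)+o(M)}.\tag{7}$$
Let $\mathcal S$ be a nonempty family of $K$-sets with $\log|\mathcal S|\le h_0M+o(M)$, and fix $\varepsilon>0$. Except with probability at most $e^{-M(I-h_0)+o(M)}$, all $S\in\mathcal S$ and $v\in\mathbb R^N$ satisfy
$$F(Av)\ge(a-\varepsilon)\sqrt M\,\|v\|-(1+\varepsilon)\sqrt{2L}\,\|v_{S^c}\|_1.$$

**Proof.** There are three steps. We choose, in this order, a small $\eta>0$, a large integer $R\ge1/\eta$, and a small $\zeta>0$, all independent of $M$. Put
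$$k=\lceil\eta K\rceil,\qquad n=Rk,\qquad T=\lceil R/\eta\rceil.$$
All estimates are for large $M$.

*Step 1: operator norms.* Since $nL\ge R\eta KL$, we can take $R$ large enough that
$$(1+\sqrt{2I+2}+|a|)\sqrt M\le\tfrac\eta2\sqrt{2nL}.\tag{8}$$
There are at most $e^{n(L+1)}$ sets of $n$ columns. Apply (F2) with $t^2=2n(L+1)+2(I+1)M$. Except with probability $e^{-(I+1)M}$, every submatrix of $A$ with at most $n$ columns has norm at most $(1+\eta)\sqrt{2nL}$.

On this event, every submatrix with at most $K+Tk$ columns has norm at most $B\sqrt M$, for a constant $B$ that does not depend on $\zeta$.

*Step 2: a finite family of vectors.* For each column set $Q$, fix a $\zeta$-net of the unit sphere of $\mathbb R^Q$ with at most $(3/\zeta)^{|Q|}$ points. A *chain* is a sequence $(S_\ell,u_\ell)_{\ell=0}^T$ in which the $S_\ell$ are disjoint, $S_0\in\mathcal S$, $|S_\ell|=k$ for $\ell\ge1$, and $u_\ell$ lies in the net for $S_\ell$. Each level $\ell\ge1$ offers at most $e^H$ choices, where $H=(1+\eta)^2kL$.

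Fix $\sigma_0>0$ and $\sigma_1\ge\dots\ge\sigma_T>0$. Put
$$\sigma^2=\sum_{\ell=0}^T\sigma_\ell^2,\qquad c_\ell=\sqrt{2H}\sum_{i>\ell}\sigma_i,\qquad y_\ell=\sum_{i\le\ell}\sigma_iAu_i.$$
We claim that, except with probability $e^{-M(I-h_0)+o(M)}$, every chain satisfies
$$F(y_T)\ge a\sigma\sqrt M-c_0.\tag{9}$$

Define $m_0=m=\mu\sqrt M/\sigma$, and $m_\ell=\max(m,\sqrt{2H}/\sigma_\ell)$ for $\ell\ge1$. This sequence is nondecreasing. Checking the two cases of the maximum gives
$$\frac H{m_\ell}+\frac{(m_\ell-m)\sigma_\ell^2}2\le\sqrt{2H}\,\sigma_\ell\qquad(\ell\ge1).\tag{10}$$
Introduce the 1-Lipschitz functions
$$U_\ell(y)=-\frac1m\log\mathbb E\exp\Big[-mF\Big(y+\big(\textstyle\sum_{i>\ell}\sigma_i^2\big)^{1/2}g\Big)\Big].$$
They satisfy $\mathbb Ee^{-mU_\ell(y+\sigma_\ell g)}=e^{-mU_{\ell-1}(y)}$. Integrating (F1) from $m$ to $m_\ell$ gives
$$\mathbb Ee^{-m_\ell U_\ell(y+\sigma_\ell g)}\le\exp\Big[-m_\ell\Big(U_{\ell-1}(y)-\frac{(m_\ell-m)\sigma_\ell^2}2\Big)\Big].\tag{11}$$

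Fix a chain up to level $\ell$. Let $Z_\ell$ be the minimum of $F(y_T)$ over its completions, and let $\mathbb E_\ell$ denote expectation given the columns in $S_0\cup\dots\cup S_\ell$. We prove by backward induction that
$$\mathbb E_\ell\,e^{-m_\ell Z_\ell}\le e^{-m_\ell(U_\ell(y_\ell)-c_\ell)}.\tag{12}$$
At $\ell=T$ this is an identity. Assume it holds at some $\ell\ge1$. Bound $e^{-m_\ell Z_{\ell-1}}$ by the sum of $e^{-m_\ell Z_\ell}$ over the choices at level $\ell$. For each choice, $Au_\ell$ is standard Gaussian and independent of the earlier columns. Using (12), then (11) and (10), we obtain
$$\mathbb E_{\ell-1}e^{-m_\ell Z_{\ell-1}}\le e^{H+m_\ell c_\ell}\,\mathbb E_ge^{-m_\ell U_\ell(y_{\ell-1}+\sigma_\ell g)}\le e^{-m_\ell(U_{\ell-1}(y_{\ell-1})-c_{\ell-1})}.$$
Since $m_{\ell-1}\le m_\ell$, Jensen's inequality gives (12) at level $\ell-1$.

Now take expectations in (12) at level $0$ and sum over $(S_0,u_0)$. By Markov's inequality, (9) fails for some chain with probability at most
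$$|\mathcal S|\,(3/\zeta)^K\,e^{\mu aM}\,\mathbb Ee^{-\mu\sqrt MF(g)}\le e^{-M(I-h_0)+o(M)}.$$
This proves the claim. We impose (9) for every choice of the $\sigma_\ell$ among the multiples of $\zeta$ in $(0,1+\zeta]$. The number of these choices does not depend on $M$.

*Step 3: arbitrary vectors.* Let $\|v\|=1$, $S\in\mathcal S$ and $\nu=\|v_{S^c}\|_1$. Put $v^0=v_S$, and sort the other entries by decreasing magnitude. Let $v^1,\dots,v^T$ be the first $T$ groups of $k$ entries. Split the remainder $w$ into consecutive groups $w^1,w^2,\dots$ of $n$ entries, the last possibly shorter.

The sorting gives $\|w\|_\infty\le\nu/(Tk)$. Hence $\|w\|\le\nu/\sqrt n$ and $\sqrt n\,\|w^1\|\le\eta\nu$. It also gives
$$\sqrt k\,\|v^\ell\|\le\|v^{\ell-1}\|_1,\qquad\sqrt n\,\|w^i\|\le\|w^{i-1}\|_1\qquad(\ell,i\ge2).$$
If $k\ge2$, then $\sqrt k\,\|v^1\|\le\sqrt{2\eta K}$. If $k=1$, we use $\|v^\ell\|=\|v^\ell\|_1$ for all $\ell\ge1$ instead. In both cases
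$$\sqrt k\sum_{\ell\ge1}\|v^\ell\|+\sqrt n\sum_i\|w^i\|\le(1+\eta)\nu+\sqrt{2\eta K}.\tag{13}$$

Let $\sigma_\ell$ be the least multiple of $\zeta$ exceeding $\|v^\ell\|$. Let $u_\ell$ be a net point nearest to $v^\ell/\|v^\ell\|$, chosen arbitrarily if $v^\ell=0$. The vector $\tilde v=\sum_\ell\sigma_\ell u_\ell$ has norm $\sigma$, and
$$\|v-w-\tilde v\|\le2(T+1)\zeta,\qquad|\sigma-1|\le\nu/\sqrt n+2(T+1)\zeta.$$
Because $F$ is 1-Lipschitz,
$$F(Av)\ge F(A\tilde v)-\|A(v-w-\tilde v)\|-\sum_i\|Aw^i\|.$$
Inserting (9), Step 1, (13) and (8), we get
$$\begin{aligned}F(Av)\ge{}&a\sqrt M-\big((1+\eta)^2+\eta\big)\sqrt{2L}\,\nu\\&-(1+\eta)\sqrt{2KL}\,\big(\sqrt{2\eta}+T\zeta\big)-2(B+|a|)(T+1)\zeta\sqrt M.\end{aligned}$$
Since $KL=O(M)$, taking $\eta$ and then $\zeta$ small enough completes the proof. ∎

**Theorem 2.** Assume (2). Fix $a>0$, $b>1$ and $\lambda>\sqrt{2h}$.

(i) Except with probability at most $e^{-M(J(a)-h)+o(M)}$, every $v\in\mathbb R^N$ and every admissible $\Gamma$ satisfy
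$$\|\Phi^\Gamma v\|\ge a\|v\|-\lambda\frac{\|v-v_K\|_1}{\sqrt K}.\tag{14}$$

(ii) Except with probability at most $e^{-M(J_+(b)-h)+o(M)}$, every $v$ and every $\Gamma$ satisfy
$$\|\Phi^\Gamma v\|\le b\|v\|+\lambda\frac{\|v-v_K\|_1}{\sqrt K}.$$

(iii) For a fixed $K$-set $S$, statement (i) holds with $v_S$ in place of $v_K$ and with failure probability at most $e^{-MJ(a)+o(M)}$.

**Proof.** Parts (i) and (iii) are trivial if $a\ge\sqrt\kappa$. Otherwise apply Proposition 1 to $F=f$, using (6) at the point $a+\varepsilon$. Take $h_0=h$ for the family of all $K$-sets, and $h_0=0$ for a single set. Note that $\sqrt{2L/M}=(\sqrt{2h}+o(1))/\sqrt K$. Now let $\varepsilon\downarrow0$ and use the continuity of $J$.

For (ii), put $\mu=b-1/b$. The inequality $\sqrt M\|g\|\le(\|g\|^2/b+bM)/2$ gives
$$\mathbb Ee^{\mu\sqrt M\|g\|}\le e^{\mu bM/2}\,b^M=e^{M(\mu b-J_+(b))}.$$
This is (7) for $F=-\|\cdot\|$, $a=-b$ and $I=J_+(b)$. Apply the proposition with $b-\varepsilon$ in place of $b$, and let $\varepsilon\downarrow0$. Deleting rows cannot increase a norm, so (ii) follows. ∎

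### 5.3 Proof that the Constants Are Exact

An extremal vector is built in two parts. A flat $K$-sparse part produces an unusually small measurement vector, and a second part on the remaining columns cancels what survives.

For the first part, choose $K$ disjoint pools of $n=\lfloor N/(2K)\rfloor$ columns each. A *transversal* is a vector with one entry equal to $K^{-1/2}$ in each pool and zeros elsewhere. There are $n^K=e^{hM+o(M)}$ transversals.

**Lemma 2.** Let $E\subset\mathbb R^M$ have Gaussian measure $p\ge e^{-O(M)}$. With probability at least $\min(1,n^Kp)\,e^{-o(M)}$, some transversal $x$ satisfies $Ax\in E$.

**Proof.** Fix a transversal $x$ and a set $Q$ of pools, and put $q=|Q|/K$ and $\eta=\sqrt{K/M}$. Let $pW_Q$ be the probability that $Ax\in E$, given the columns that $x$ uses in the pools of $Q$. Then $\mathbb EW_Q=1$, and (F3) gives
$$\|W_Q\|_{L^{1+\eta}}\le p^{1/(1+q\eta)-1}\le p^{-q\eta}.$$
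Set $\Lambda_Q=p^{-(1+\eta)q}e^{2K/\eta}$. It follows that
$$\mathbb P(W_Q>\Lambda_Q\mid Ax\in E)=\mathbb E[W_Q;W_Q>\Lambda_Q]\le\Lambda_Q^{-\eta}\,\mathbb EW_Q^{1+\eta}\le e^{-2K}.$$
Call $x$ *good* if $Ax\in E$ and $W_Q\le\Lambda_Q$ for all $Q$. Since $2^Ke^{-2K}\le1/2$, the number $Z$ of good transversals satisfies $\mathbb EZ\ge n^Kp/2$.

At most $n^{2K-|Q|}$ ordered pairs of transversals agree in exactly the pools of $Q$. Given their shared columns, the two are independent. So both are good with probability at most
$$p^2\,\mathbb E[W_Q^2;W_Q\le\Lambda_Q]\le p^2\Lambda_Q.$$
Also $p^{-q}\le n^{|Q|}/\min(1,n^Kp)$. Summing over $Q$ gives
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\min(1,n^Kp)\,2^{-K-2}\,p^\eta\,e^{-2K/\eta}.$$
The last three factors are $e^{-o(M)}$ because $K=o(M)$. ∎

**Lemma 3.** Let $A'$ consist of a fixed set of at least $N/2$ columns of $A$. With probability tending to one, every $y\in\mathbb R^M$ equals $A'w$ for some $w$ with $\|w\|_1\le(1+o(1))\|y\|/\sqrt{2L}$.

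**Proof.** Let $\|z\|_{(M)}$ be the Euclidean norm of the $M$ entries of $z$ of largest magnitude. Take $g$ with one coordinate per column of $A'$, and pick the maximum in each of $M$ disjoint blocks of size $\lfloor N/(2M)\rfloor$. This shows that $\mathbb E\|g\|_{(M)}\ge(1-o(1))\sqrt{2ML}$. By (F4),
$$\mathbb E\min_{\|u\|=1}\|A'^{\mathsf T}u\|_{(M)}\ge(1-o(1))\sqrt{2ML}-\sqrt M.$$
The minimum is a 1-Lipschitz function of $A'$, and $\|z\|_\infty\ge\|z\|_{(M)}/\sqrt M$. So, with probability tending to one, $\|A'^{\mathsf T}u\|_\infty\ge(1-o(1))\sqrt{2L}$ for all unit $u$. The left side is the support function of the image of the $\ell_1$ unit ball under $A'$. That image therefore contains the Euclidean ball of radius $(1-o(1))\sqrt{2L}$. ∎

**Theorem 3.** Assume (2). Fix $r,\theta\ge0$, not both zero, and put $t=r+\theta\sqrt{2h}$. For any fixed $K$-set $S$,
$$-\frac1M\log\mathbb P(s_\theta\le r)\to\max(J(t)-h,0),\qquad-\frac1M\log\mathbb P(s_\theta(\{S\})\le r)\to J(t).$$
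The first probability tends to one if $J(t)<h$, and the second tends to one if $t>\sqrt\kappa$. In particular,
$$s_\theta\to\max(\rho-\theta\sqrt{2h},\,0)\quad\text{in probability}.\tag{15}$$

**Proof.** A unit vector in the cone satisfies $\|v-v_K\|_1\le\|v_{S^c}\|_1\le\theta\sqrt K$. Given $a>t$, choose $\lambda>\sqrt{2h}$ with $a-\theta\lambda>r$, and apply Theorem 2(i) or (iii). Letting $a\downarrow t$ gives the upper bounds on both probabilities.

For the lower bounds, fix $0<a<t$. We first find a unit vector $x$ with $K$ entries of magnitude $K^{-1/2}$ such that
$$f(Ax)\le a\sqrt M.\tag{16}$$

For a fixed support, take any prescribed signs. By (5), the probability of (16) is $e^{-MJ(a)+o(M)}$. It tends to one if $a>\sqrt\kappa$, by the law of large numbers.

For arbitrary supports, Lemma 2 supplies a transversal satisfying (16) with probability at least $e^{-M\max(J(a)-h,0)-o(M)}$. If $J(a)<h$, this probability tends to one. Indeed, the minimum of $f(Ax)$ over transversals is 1-Lipschitz in $A$. For some $a'<a$ it is at most $a'\sqrt M$ with probability $e^{-o(M)}$. Concentration then places its median below $(a'+o(1))\sqrt M$, and a second use of concentration gives (16) with probability tending to one.

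At least $N/2$ columns lie outside the fixed support, or outside the pools. They are independent of (16), so we may also impose the event of Lemma 3 on them.

Let $\Gamma$ index the $M-D$ entries of $Ax$ of smallest magnitude. Let $y$ equal $Ax$ on $\Gamma$ and zero elsewhere. Choose $w$, supported on the unused columns, with $Aw=-(1-r/t)y$ and
$$\|w\|_1\le(1+o(1))\frac{\theta\sqrt{2h}}t\cdot\frac{a\sqrt M}{\sqrt{2L}}=(1+o(1))\frac at\,\theta\,\|x\|_1.\tag{17}$$
For large $M$, the vector $v=x+w$ satisfies the cone constraint. It has $\|v\|\ge1$ and $\|\Phi^\Gamma v\|\le ra/t\le r$. Letting $a\uparrow t$ proves the lower bounds. The two statements about probabilities tending to one follow by taking $a$ close to $t$.

Finally, (15) holds because $J(t)>h$ for $t<\rho$ and $J(t)<h$ for $t>\rho$. ∎

Suppose (14) holds with probability tending to one for some positive pair $(a,\lambda)$. Then $s_\theta\ge a-\theta\lambda$. Using (15) at $\theta=0$ and at $\theta=\rho/\sqrt{2h}$ gives
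$$a\le\rho,\qquad\lambda/a\ge\sqrt{2h}/\rho.$$
This is the optimality asserted in Section 2.

### 5.4 Proof of the Thresholds

**Corollary 1.** Assume (2), fix $\delta\in(0,1)$, and put $I_\delta=\min\{J(\sqrt{1-\delta}),J_+(\sqrt{1+\delta})\}$. If $h<I_\delta$, then $\Phi$ fails to be $(M-D,K,\delta)$-democratic with probability $e^{-M(I_\delta-h)+o(M)}$. If $h>I_\delta$, it fails with probability tending to one.

**Proof.** The lower isometry inequality is covered by Theorem 3 with $\theta=0$ and the continuity of $J$. For the upper inequality, Theorem 2(ii) bounds the failure probability from above. For the converse, apply Lemma 2 to $E=\{y:\|y\|\ge b\sqrt M\}$ with $b\downarrow\sqrt{1+\delta}$. When $J_+(\sqrt{1+\delta})<h$, add the concentration argument that follows (16). ∎

If $\kappa<2-\sqrt2$, then $I_\delta=0$ at $\delta=\sqrt2-1$, so the isometry route to (1) is closed for every $h$. This happens at $\beta=0.1$, where $\kappa\approx0.56$. The next result has no such limit.

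**Corollary 2.** Assume (2). Equation (4) has a unique solution $h_*>0$.

(i) If $h<h_*$, then $\Phi$ fails to be $\ell_1$-democratic with probability $e^{-M(J(\sqrt{2h})-h)+o(M)}$. If $h>h_*$, it fails with probability tending to one.

(ii) Fix a signal with exactly $K$ nonzero entries. If $h<\kappa/2$, the probability that some admissible deletion defeats its noiseless recovery by (1) is $e^{-MJ(\sqrt{2h})+o(M)}$. If $h>\kappa/2$, that probability tends to one.

**Proof.** By Lemma 1, $J(\sqrt{2h})-h$ is continuous and strictly decreasing in $h$. It tends to $+\infty$ as $h\downarrow0$ and is negative at $h=\kappa/2$. This gives $h_*$, and (i) is Theorem 3 with $r=0$ and $\theta=1$.

For (ii), let $z$ be the signal and $S$ its support. Recovery succeeds whenever $s_1(\{S\})>0$. Conversely, run the construction in Theorem 3 with $x=\operatorname{sign}(z)/\sqrt K$. It gives $\Phi^\Gamma(x+w)=0$, and $\|w\|_1<\|x\|_1$ by (17). For small $c>0$, the vector $z-c(x+w)$ is then feasible and has smaller $\ell_1$ norm than $z$. ∎

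In the converse of (i), the rows deleted are the $D$ largest measurements of the unrecovered signal $x$. A saturating quantizer with a suitable level therefore already realizes the worst case.

At $\beta=0$, formula (3) gives $J(r)=(r^2-1)/2-\log r$ for $r\le1$. Hence $C(0)=2e$, the constant of Donoho and Tanner. Above that threshold the failure probability is $(2eh)^{M/2}e^{o(M)}$.

### 5.5 Robustness and Stability

Recovery is stable as soon as the measurement count exceeds the noiseless threshold by a fixed factor greater than one.

**Corollary 3.** Assume (2) with $h<h_*$, so that $\sqrt{2h}<\rho$. Fix $\sqrt{2h}<\lambda<a<\rho$. Except with probability at most $e^{-M(J(a)-h)+o(M)}$, the following holds for all $x\in\mathbb R^N$, all admissible $\Gamma$, and all $y$ with $\|\Phi^\Gamma x-y\|\le\epsilon$. Every solution of (1) satisfies
$$\|\hat x-x\|\le\frac2{a-\lambda}\Big(\epsilon+\lambda\frac{\|x-x_K\|_1}{\sqrt K}\Big).$$

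**Proof.** Let $v=\hat x-x$, and let $S$ index the $K$ largest entries of $x$ in magnitude. Feasibility gives $\|\Phi^\Gamma v\|\le2\epsilon$. Since $\|\hat x\|_1\le\|x\|_1$,
$$\|v-v_K\|_1\le\|v_{S^c}\|_1\le\sqrt K\,\|v\|+2\|x-x_K\|_1.$$
Substitute both bounds into (14) and rearrange. ∎

**What is claimed,** for Gaussian matrices in the regime (2), **is:**

1. The democracy inequality (14) for all vectors and all admissible deletions, with optimal limiting constants $\rho$ and $\sqrt{2h}$.
2. The sharp threshold $M\sim C(\beta)K\log(N/K)$ for uniform, stable $\ell_1$ recovery at every erasure fraction $\beta<1$.
3. The exact failure exponents in Theorem 3 and Corollaries 1 and 2.
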